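# A Short Proof of the Almost Sure Convergence of Mixed-Binary SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract**
The main theorem of Wang, Xie and Xu asserts that mixed-binary simultaneous perturbation stochastic approximation (MB-SPSA) converges almost surely to a local minimizer. Results of this type are usually derived from a limiting differential equation or a Lyapunov recursion. We give a proof that needs neither: it examines only the cluster point of the iterates that lies farthest from the minimizer. The one probabilistic theorem it quotes is the convergence of $L^2$-bounded martingales. The published proof relies on a moment bound and a divergence property that its printed assumptions do not imply. We state both, and show by counterexamples that the theorem is false without either one. Our argument also shows that the iterates still converge when the divergence property fails.

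**Keywords** Almost sure convergence · Cluster points · Mixed-binary optimization · Stochastic approximation

## 1 Introduction

Choosing the dimension of a statistical model while fitting its parameters leads to a loss with both binary and continuous arguments, often observed only through mini-batches. Wang et al. [1] introduced the MB-SPSA for this setting, building on the gradient-free method of Spall [2]. Their Theorem 1 states that the iterates converge almost surely. Its hypotheses are close to those of Wang [3, Theorem 2.1] for discrete SPSA.

The proof in [1] splits each update into three terms, controls two of them by maximal inequalities, and sums along a convergent subsequence. The last step has a gap. Equation (16) of [1] treats the difference between consecutive terms of the subsequence as a single update, and so omits the updates in between.

Among the general methods, the differential equation method [4] compares the iterates with the flow of a limiting vector field, which the assumptions of [1] do not provide. The shortest standard route that we know goes back to Gladyshev [5]. One derives a recursion for the squared distance to the minimizer, applies the Robbins–Siegmund theorem [6], and excludes a positive limit using a drift bound that is uniform over annuli. See [7, 8] for recent accounts of this approach. Elementary pathwise analyses were given by Kulkarni and Horn [9] and, for randomized directions, by Wang and Chong [10].

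Our proof takes the cluster point $x$ farthest from the minimizer $\theta^*$. Near $x$, the mean step decreases the coordinate in the direction $x-\theta^*$. A path that keeps returning to $x$ must therefore come from still farther away, which is impossible. This is simpler than the standard route in three respects: (i) one linear identity replaces the quadratic recursion and the almost-supermartingale theorem; (ii) the search direction assumption is used in one ball, so no uniform bound over annuli is needed; (iii) no continuity, growth bound or limit of the mean field is used.

Several ingredients are classical. Separating a convergent noise series from a deterministic argument is standard; see, e.g., [4, 11]. Following a path between a cluster point and the boundary of a small ball is the device behind Nurminskii's convergence conditions [12] and Ostrowski's theorem on cluster sets (see [13]). That a farthest point of a compact set is an exposed point goes back to Straszewicz [14]. Our contribution is to combine the farthest point with the last entrance into the ball, a combination that we have not seen elsewhere.

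Section 2 states the algorithm and the theorem, Sect. 3 gives the two counterexamples, and Sect. 4 concludes. The complete proof is in the Appendix.

## 2 Methods

### 2.1 Background on the MB-SPSA

Let $L$ be a loss on $\{0,1\}^d\times\mathbb R^{p-d}$, and let $\hat L$ denote a noisy measurement of it. The map $\pi$ replaces each of the first $d$ coordinates of $\theta\in\mathbb R^p$ by $\mathbb 1(\theta_i\ge 1/2)$ and keeps the others. The vector $C_k$ has $d$ entries $b_k=b/k^\gamma$, where $b,\gamma>0$, followed by $p-d$ entries $c_k$.

From a fixed $\hat\theta_1$, the algorithm draws at each step a perturbation $\Delta_k\in\mathbb R^p$ independently of the past and sets

$$
\hat\theta_k^{(\pm)}=\pi(\hat\theta_k\pm C_k\circ\Delta_k),\qquad
\hat g_k=\frac{\hat L(\hat\theta_k^{(+)})-\hat L(\hat\theta_k^{(-)})}{2C_k\circ\Delta_k},\qquad
\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k. \tag{1}
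$$

The product $\circ$ and the division act coordinatewise. The mean pseudo-gradient, written $\mathbb E[\hat g_k(\theta)]$ in [1], is

$$
\bar g_k(\theta)=\mathbb E\left[\frac{L(\pi(\theta+C_k\circ\Delta_k))-L(\pi(\theta-C_k\circ\Delta_k))}{2C_k\circ\Delta_k}\right].
$$

We write $\epsilon_k^{(\pm)}=\hat L(\hat\theta_k^{(\pm)})-L(\hat\theta_k^{(\pm)})$, $\mathcal F_k=\sigma(\hat\theta_1,\dots,\hat\theta_k)$ and $\mathcal G_k=\sigma(\Delta_1,\dots,\Delta_k)$. The open ball with center $\theta$ and radius $r$ is $B_r(\theta)$.

### 2.2 Theoretical Results

The following are the six assumptions of [1], with constants $B_0,\dots,B_4$ independent of $k$.

**Assumption 1** *(Gain sequences)* The gains $a_k,c_k$ are positive and tend to zero, with $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $\sum(a_k/c_k)^2<\infty$.

**Assumption 2** *(Estimate boundedness)* The sequence $\{\hat\theta_k\}$ is bounded a.s.

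**Assumption 3** *(Measurement noise)* $\mathbb E[\epsilon_k^{(+)}-\epsilon_k^{(-)}\mid\mathcal F_k,\mathcal G_k]=0$ a.s., and $\operatorname{Var}(\epsilon_k^{(\pm)})\le B_0$.

**Assumption 4** *(Perturbation vector)* The $\Delta_{ki}$ are i.i.d. and centered, with $0<|\Delta_{ki}|\le B_1$ and $\mathbb E|\Delta_{ki}|^{-1}\le B_2$. Also, $\mathbb E\{[\hat L(\hat\theta_k^{(+)})-\hat L(\hat\theta_k^{(-)})]^2\}\le B_3$.

**Assumption 5** *(Loss function smoothness)* $|L(\hat\theta_k^{(+)})-L(\hat\theta_k^{(-)})|\le B_4$ a.s.

**Assumption 6** *(Search direction)* $\Theta^*$ is a nonempty set of local minimizers. For each $\theta^*\in\Theta^*$ and $\theta\ne\theta^*$, there is $r\in(0,1/2)$ such that

$$
\bar g_k(\theta')^T(\theta-\theta^*)>0\qquad\text{for all }\theta'\in B_r(\theta)\text{ and all }k. \tag{2}
$$

We have corrected a misprinted superscript in Assumption 4. In Assumption 6 we exclude $\theta=\theta^*$ and let $r$ depend on $\theta$, which only weakens the hypothesis.

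The proof in [1] uses two further properties as though they followed from these assumptions. The first, used there after (17) and for (19), is the moment bound

$$
\sum_k a_k^2\,\mathbb E\|\hat g_k\|^2<\infty. \tag{M}
$$

For the choices recommended in [1], namely $\Delta_{ki}=\pm1$ and $c_k=c/k^\gamma$, this does follow from Assumptions 1 and 4, because $\mathbb E\|\hat g_k\|^2\le pB_3/(4\min\{b_k,c_k\}^2)$.

The second, used in the last display of that proof, is that the drift in (2) has a divergent sum. For $\theta,\theta^*$ as in Assumption 6,

$$
\sum_k a_k\,\bar g_k(\theta'_k)^T(\theta-\theta^*)=\infty\qquad\text{whenever }\theta'_k\to\theta. \tag{D}
$$

This follows from $\sum a_k=\infty$ if "$>0$" in (2) is read as "$\ge\delta$ for some $\delta=\delta(\theta)>0$".

**Theorem 1** *Suppose that Assumptions 1–6 and* (M) *hold. Then $\hat\theta_k$ converges a.s. If* (D) *also holds, the limit belongs to $\Theta^*$ a.s.*

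*Proof* The proof is given in the Appendix. □

**Remark 1** The second assertion is Theorem 1 of [1] with its two tacit hypotheses written out. We do not claim it without them, since it is then false (Sect. 3). The first assertion is additional.

**Remark 2** Assumption 2 is printed in [1] as finiteness of each iterate, but is used there as boundedness of the sequence. Theorem 1 holds under either reading. Indeed, put

$$
W_k=\|\hat\theta_k-\theta^*\|^2+\mathbb E\Big[\sum_{j\ge k}a_j^2\|\hat g_j\|^2\,\Big|\,\mathcal F_k\Big].
$$

This is integrable by (M). By (3) below and by (2) with $\theta'=\theta$,

$$
\mathbb E[W_{k+1}\mid\mathcal F_k]=W_k-2a_k\bar g_k(\hat\theta_k)^T(\hat\theta_k-\theta^*)\le W_k.
$$

A nonnegative supermartingale is bounded a.s., and hence so is $\{\hat\theta_k\}$. This is the standard stability argument [5, 6].

**Remark 3** The proof gives a stronger, local statement. Under Assumptions 1–5 and (M), almost every path has the following property simultaneously for all $\theta^*\in\mathbb R^p$: *if* (2), *for large $k$, and* (D) *hold at each cluster point $\theta\ne\theta^*$ of the path, then the path converges to $\theta^*$.*

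The local form matters because requiring (2) at every $\theta\neq\theta^*$ is very restrictive. It forces $\Theta^*$ to be a single point, as one sees by taking $\theta$ midway between two minimizers. It also cannot hold when $d\ge1$. To see this, let $\theta_1^*\in\{0,1\}$ and let $e_1$ be the first coordinate vector. Once $b_kB_1<1/4$, rounding gives $\bar g_k(\theta^*+e_1/4)=\bar g_k(\theta^*-e_1/4)$, whereas (2) requires their first coordinates to have opposite signs. The local form avoids both obstructions, since it imposes nothing away from the cluster points and lets $\theta^*$ depend on the path.

## 3 Counterexamples

Both examples have $p=1$, $\Theta^*=\{0\}$ and $c_k=k^{-1/3}$. They have $d=0$, which by Remark 3 is the only case where Assumption 6 can hold globally. Both losses are 1-Lipschitz and $|\Delta_k|\le1$, so Assumption 5 holds with $B_4=2$.

### 3.1 The Divergence Property Cannot Be Omitted

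Take noiseless measurements, $\Delta_k=\pm1$, $a_k=1/(4(k+1))$, $\hat\theta_1=2$ and

$$
L(\theta)=\int_0^{|\theta|}\min\{t,(t-1)^2,1\}\,dt.
$$

The loss is strictly increasing in $|\theta|$. Hence $0$ is its only local minimizer, and $\bar g_k(\theta)=[L(\theta+c_k)-L(\theta-c_k)]/(2c_k)$ has the sign of $\theta$. Moreover, $\hat g_k=\bar g_k(\hat\theta_k)$. Assumptions 1 and 3–6 and condition (M) all hold.

Put $h_k=\hat\theta_k-1$. We show by induction that $c_k\le h_k\le1$, which is true for $k=1$. Since $L'(t)\le(t-1)^2$ for $t\ge1$, the induction hypothesis gives $0<\hat g_k\le h_k^2+c_k^2/3$. Thus $h_{k+1}\le1$. As $h\mapsto h-a_kh^2$ increases on $[0,1]$,

$$
h_{k+1}\ge c_k-\tfrac43a_kc_k^2\ge c_k\Big(1-\frac1{3(k+1)}\Big)\ge c_k\Big(1-\frac1{k+1}\Big)^{1/3}=c_{k+1}.
$$

The iterates therefore stay in $[1,2]$. Assumption 2 holds, but they do not converge to the minimizer.

### 3.2 The Moment Bound Cannot Be Omitted

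Take $L(\theta)=|\theta|$, $a_k=1/k$, $\hat\theta_1=0$ and $t_k=a_k/c_k=k^{-2/3}$. Let $\Delta_k$ be symmetric with $P(|\Delta_k|\le t)=t^{3/2}$ for $t\in[0,1]$, so that $\mathbb E|\Delta_k|^{-1}=3$. With fair signs $\sigma_k$, independent of each other and of the perturbations, define

$$
I_k=\mathbb 1\big(|\Delta_k|\le t_k,\ |\hat\theta_k|\le1\big),\qquad \epsilon_k^{(\pm)}=\pm\sigma_kI_k\Delta_k/t_k.
$$

The noise is conditionally centered and bounded by $1$, and Assumptions 1, 3 and 4 hold. The update (1) becomes

$$
\hat\theta_{k+1}=\hat\theta_k-a_k\operatorname{sgn}(\hat\theta_k)\min\Big\{1,\frac{|\hat\theta_k|}{c_k|\Delta_k|}\Big\}-\sigma_kI_k.
$$

A step from $[-1,1]$ has length at most $2$, and a step from outside it decreases $|\hat\theta_k|$. So $|\hat\theta_k|\le3$, which gives Assumption 2. Also $\operatorname{sgn}(\theta)\bar g_k(\theta)\ge\min\{1,|\theta|\}$, which gives Assumption 6 and (D).

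The independent events $\{|\Delta_k|\le t_k\}$ have probabilities $1/k$, so infinitely many occur a.s. by the Borel–Cantelli lemma. On such a path, convergence to $0$ would force $I_k=1$ infinitely often. Each of those steps has length at least $1-1/k$, which is incompatible with convergence. Hence $P(\hat\theta_k\to0)=0$.

## 4 Conclusion

The convergence theorem for the MB-SPSA follows from one convergent martingale and one identity, applied at the farthest cluster point. The sign condition makes the iterates converge, and the divergence property identifies their limit. The proof uses the form of the pseudo-gradient only to compute its conditional mean, so it applies to other stochastic approximation schemes with a time-varying mean field. Verifying the local conditions of Remark 3 for particular model selection losses is a separate problem, which we have not addressed.

## Appendix: Proof of Theorem 1

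We use the fact that a martingale $\{M_n\}$ in $\mathbb R^p$ with $\sup_n\mathbb E\|M_n\|^2<\infty$ converges a.s. to a finite limit [15, Sect. 12.1].

*Step 1: The noise.* By (1) and (M), $\hat g_k$ is $\mathcal F_{k+1}$-measurable and square integrable. Conditioning on $(\mathcal F_k,\mathcal G_k)$ removes the measurement noise, by Assumption 3. Averaging over $\Delta_k$, which is independent of $\mathcal F_k$, then gives

$$
\mathbb E[\hat g_k\mid\mathcal F_k]=\bar g_k(\hat\theta_k). \tag{3}
$$

So $M_n=\sum_{k<n}a_k(\hat g_k-\bar g_k(\hat\theta_k))$ is a martingale with $\mathbb E\|M_n\|^2\le\sum_ka_k^2\mathbb E\|\hat g_k\|^2<\infty$. Condition (M) also gives $\sum_k\|a_k\hat g_k\|^2<\infty$ a.s. Together with Assumption 2, this shows that on almost every path

$$
M_n\text{ converges},\qquad \hat\theta_{k+1}-\hat\theta_k\to0,\qquad \{\hat\theta_k\}\text{ is bounded}.
$$

Fix such a path and a point $\theta^*\in\Theta^*$.

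*Step 2: The path converges.* Its cluster points form a nonempty compact set. Let $x$ be one that is farthest from $\theta^*$, and put $v=x-\theta^*$. If $v=0$, then $\theta^*$ is the only cluster point and both assertions hold. Suppose that $v\ne0$. Summing (1) gives, for $m\le n$,

$$
v^T(\hat\theta_m-\hat\theta_n)=\sum_{k=m}^{n-1}a_k\,\bar g_k(\hat\theta_k)^Tv+v^T(M_n-M_m). \tag{4}
$$

By (2) with $\theta=x$, the $k$-th summand is positive whenever $\hat\theta_k$ lies in $B=B_r(x)$.

Suppose that $\hat\theta_k\not\to x$. After shrinking $r$, the path is outside $B$ infinitely often. Choose $n_s\to\infty$ with $\hat\theta_{n_s}\in B$ and $\hat\theta_{n_s}\to x$. For large $s$, let $m_s\le n_s$ be the time of the last entrance into $B$, so that

$$
\hat\theta_{m_s-1}\notin B,\qquad \hat\theta_{m_s},\dots,\hat\theta_{n_s}\in B.
$$

Then $m_s\to\infty$, and along a subsequence $\hat\theta_{m_s}$ tends to a cluster point $y$. Since the steps tend to zero, $\|y-x\|\ge r$. In (4) with $(m,n)=(m_s,n_s)$, the sum is nonnegative and the last term tends to zero, so $v^T(y-x)\ge0$. Therefore

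$$
\|y-\theta^*\|^2=\|v\|^2+2v^T(y-x)+\|y-x\|^2\ge\|v\|^2+r^2,
$$

contrary to the choice of $x$. Hence $\hat\theta_k\to x$.

*Step 3: The limit.* Taking $m=1$ and $n\to\infty$ in (4) shows that $\sum_ka_k\bar g_k(\hat\theta_k)^T(x-\theta^*)$ converges. Under (D), this is impossible for $x\ne\theta^*$. Thus $\hat\theta_k\to\theta^*$. □
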